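# Planar Patches and the Integrality Gap for Disjoint Paths and Related Routing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an undirected network with $m$ edges, we consider the worst integrality gap, over all sets of requests, of the multi-commodity flow relaxation for maximum edge-disjoint paths. We show that it always lies between $\Omega((f/\log m)^{1/5})$ and $(f\log m)^{O(1)}$. Here $f$ is the *flatness* of the line graph: the largest treewidth of a piece that is planar up to 3-separations and is attached to the rest only along its outer face. Thus a family of networks has polylogarithmic gap if and only if its line graphs have polylogarithmic flatness. The upper bound is achieved by a randomized polynomial-time algorithm with no extra congestion. The same bounds hold for routing in rounds and, with a further factor polynomial in the maximum degree, for vertex-disjoint paths.

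**Key words and phrases.** Disjoint paths, approximation algorithms, integrality gap, multicommodity flow, flat wall theorem, expansion, routing in rounds.

## 1 Introduction

Most approximation algorithms for disjoint paths solve the multi-commodity flow relaxation and round it. Baveja and Srinivasan (2000) showed that a loss of $O(\sqrt m)$ always suffices, even for weighted unsplittable flow in which no demand exceeds any capacity. As this is tight in the worst case, they turned to particular networks, bounded the loss in terms of expansion, and proposed the study of further classes. Behind this program lies a basic question: *on which networks can flows be rounded well?* We answer it for undirected networks, up to polynomial and polylogarithmic factors.

**Notation.** A graph $G=(V,E)$ has $n$ vertices, $m$ edges and maximum degree $\Delta$; its line graph is $L(G)$. Parallel edges are allowed in the edge-disjoint problems. We write $\delta(U)$ for the set of edges leaving $U$, and logarithms are to the base 2. Requests form a multiset $\mathcal T=\{(s_i,t_i):1\le i\le k\}$. We let $\mathrm{gap}_E(G)$ be the largest ratio, over all $\mathcal T$, between the optimum of the relaxation and the number of pairs that can be joined by edge-disjoint paths. We define $\mathrm{gap}_V(G)$ likewise for vertex-disjoint paths.

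Our parameter is a variant of the flat wall of Robertson and Seymour (1995).

**Definition 1.1** Let $B$ be a subgraph of $G$, and let $\partial B$ be the set of its vertices that are incident with an edge of $G$ not in $B$. Let $\partial B\subseteq P\subseteq V(B)$, and suppose that each component of $B-P$, called a *flap*, has at most three neighbors in $P$. The *torso* $\Gamma$ is obtained from $B[P]$ by making the neighbors of each flap pairwise adjacent. We call $(B,P)$ a *patch* if $\Gamma$ has a plane drawing with $\partial B$ on the outer face; its *width* is the treewidth of $\Gamma$. The *flatness* $\mathrm{flat}(G)$ is the largest width of a patch of $G$, or 2 if that is larger.

**(i) Edge-disjoint paths.** The gap is $O(\sqrt n)$ in all graphs (Chekuri, Khanna and Shepherd (2006)). It is $\Omega(\sqrt n)$ in a planar wall, where paths cannot cross (Garg, Vazirani and Yannakakis (1997)). It becomes polylogarithmic if each edge may be used twice (Chuzhoy and Li (2016)).

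Without such congestion, constant or polylogarithmic guarantees are known under a variety of hypotheses. They hold for expanders (Kleinberg and Rubinfeld (1996)), for meshes (Kleinberg and Tardos (1995)), and for planar graphs that are Eulerian or 4-edge-connected (Kleinberg (2005), Kawarabayashi and Kobayashi (2013)). They also hold for bounded treewidth (Ene et al. (2016)) and for minimum cut $\Omega(\log^5 n)$ (Rao and Zhou (2010)).

Our main result gives a condition that is both necessary and sufficient. For every $G$, with $f=\mathrm{flat}(L(G))$,
$$\Omega\big((f/\log m)^{1/5}\big)\ \le\ \mathrm{gap}_E(G)\ \le\ (f\log m)^{O(1)}. \tag{1}$$
So the planar wall is essentially the only cause of a super-polylogarithmic gap, and nothing attached around a wide patch can make up for it. The exponent in the upper bound is large, and we have not optimized it.

**(ii) Vertex-disjoint paths.** With $f=\mathrm{flat}(G)$, we show that
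$$\Omega\big((f/\log n)^{1/5}\big)\ \le\ \mathrm{gap}_V(G)\ \le\ (f\Delta\log n)^{O(1)}. \tag{2}$$
Both upper bounds come with randomized polynomial-time rounding algorithms.

These bounds give sharp thresholds. Vertex-disjoint paths have a polylogarithmic approximation in all 7-connected graphs of bounded degree, while the gap can be polynomial at connectivity 6. For edge-disjoint paths in cubic graphs with no nontrivial cut of at most three edges, the threshold lies between girth 6 and girth 7.

**(iii) Routing in rounds.** Let $\chi(\mathcal T)$ be the least number of rounds of edge-disjoint paths that serve all of $\mathcal T$. Let $\chi^*(\mathcal T)$ be the least congestion of a fractional routing of all of $\mathcal T$. We show that the worst ratio $\chi(\mathcal T)/\lceil\chi^*(\mathcal T)\rceil$ on $G$ also satisfies (1).

Our algorithm follows Andrews (2010) in contracting small well-linked clusters so as to reach the setting of Rao and Zhou. As in Chuzhoy (2012), the clustering is improved until few edges run between clusters. Those algorithms incur congestion, which we avoid by two further steps. First, expansion on sets of merely polylogarithmic volume already permits rounding to disjoint paths (Theorem 3.1). Second, every large well-linked cluster in a graph of small flatness is a perfect switch (Lemma 3.2). The lower bound extends a phenomenon found by Chuzhoy and Kim (2015) for terminals in the interior of a grid.

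Section 2 collects the tools, and Section 3 presents the algorithms. Section 4 proves the lower bounds. Extensions and applications are given in Section 5, and Section 6 concludes.

## 2 The flow relaxation and structural tools

A *fractional solution* sends $x_i\le1$ units of flow along $(s_i,t_i)$-paths, with at most one unit through each edge or, in the vertex version, each vertex. Its value is $y=\sum_i x_i$. We allow $s_i=t_i$ only in the vertex version. "Efficiently" means in randomized polynomial time, with high probability.

**Theorem 2.1 (Rao and Zhou (2010))** *There is a constant $c$ such that, in an $n$-vertex graph with minimum cut at least $c\log^5 n$, a fractional edge-disjoint solution of value $y$ can be efficiently rounded to $y/(\log n)^{O(1)}$ edge-disjoint paths.*

### 2.1 Linked sets

Consider a graph on at most $n$ vertices, with edge weights $w$ in $[n^{-2},1]$ and vertex weights $\nu$ in $[0,1]$. For $v\in S\subseteq V$, put $\nu_S(v)=\nu(v)+w(v,V\setminus S)$. The *size* of $S$ is $\|S\|=\nu_S(S)$. We call $S$ *$\alpha$-linked* if it is connected and
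$$w(U,S\setminus U)\ge\alpha\min\{\nu_S(U),\nu_S(S\setminus U)\}\quad\text{for all }U\subseteq S.$$

**Lemma 2.1** *Given a connected graph, vertex weights $\mu\ge0$ and $\kappa\in(0,\infty]$, let $F(U)=\min\{\mu(U),\mu(V\setminus U),\kappa\}$. The ratio $w(\delta(U))/F(U)$ can be minimized to within $O(\log^3n)$ in polynomial time.*

**Proof:** Harrelson, Hildrum and Rao (2003) construct a tree with leaf set $V$, each edge weighted by the cut it induces, such that any $U$ can be separated from $V\setminus U$ by tree edges of total weight $O(\log^3 n)\,w(\delta(U))$. Take a minimum such set of tree edges, and let $U_1,U_2,\dots$ be the leaf sets below them. Their symmetric difference is $U$ or its complement, so $F(U)\le\sum_jF(U_j)$. Hence the best cut induced by a single tree edge suffices. ■

The next lemma is the standard well-linked decomposition (see Chekuri, Khanna and Shepherd (2005)).

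**Lemma 2.2** *For $\epsilon\in(0,1]$, any $S$ can be partitioned in polynomial time into $\Omega(\epsilon/\log^4n)$-linked sets, with total edge weight at most $\epsilon\|S\|$ between them.*

**Proof:** Let $\phi=\epsilon/(40\log n)$. Split a part if it is disconnected, or if Lemma 2.1 finds a cut of weight $e<\phi a$, where $a\le b$ are the weights of the two sides. The final parts are linked as claimed.

Scale all weights by $n^2$, so that edges weigh at least 1 and sizes are at most $n^5$. We show by induction that the weight cut inside a part of size $s=a+b$ is at most $4\phi s\max\{\log s,0\}$. This is clear for a split with $e=0$. Otherwise the new sizes satisfy $1\le a+e\le2s/3$ and $1\le b+e\le s$. The weight cut is then at most $e+4\phi(s+2e)\log s-2\phi a\le4\phi s\log s$, since $8\phi\log s\le1$. ■

From now on, $\alpha=\Theta(\log^{-4}n)$ denotes the linkedness obtained for $\epsilon=1/4$.

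**Lemma 2.3** *There is a $\beta_0=(\log n)^{-O(1)}$ with the following property. Let the edges have unit weight, let $S$ be $\alpha$-linked, and let $\kappa\ge\Delta+1$. In polynomial time we can partition $S$ into $\alpha$-linked clusters of size at most $\kappa$ such that, writing $\mu(v)=\nu_C(v)$ for $v$ in cluster $C$,*
$$|E(U,S\setminus U)|\ge\beta_0\min\{\mu(U),\mu(S\setminus U),\kappa\}\quad\text{for all }U\subseteq S. \tag{3}$$

**Proof:** Start with singletons. Suppose Lemma 2.1 finds a cut $(U,S\setminus U)$ with $e<(\alpha^2/20)\min\{\mu(U),\mu(S\setminus U),\kappa\}$ edges. Move each cluster to the side that holds more of its weight, turning $U$ into a union of clusters $U^*$. As clusters are $\alpha$-linked, the weight moved is at most $e/\alpha$. So the new cut has at most $2e/\alpha$ edges.

By symmetry, assume $\nu_S(U^*)\le\nu_S(S\setminus U^*)$. Since $S$ is $\alpha$-linked, $\nu_S(U^*)\le2e/\alpha^2$, and so $\|U^*\|\le4e/\alpha^2$. Repartition $U^*$ by Lemma 2.2. The new clusters have total size at most $6e/\alpha^2<\kappa$, whereas the old ones had total size $\mu(U^*)>19e/\alpha^2$.

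Now $\mu(S)$ equals $\|S\|$ plus twice the number of edges between clusters, so this number has decreased. The process therefore stops within $m$ steps, and (3) then holds with $\beta_0=\Omega(\alpha^2/\log^3n)$. ■

### 2.2 Walls and clique minors

An *$r$-wall* is a subdivision of the hexagonal grid with $r$ rows and $r$ columns. A *$K_t$ model* consists of $t$ disjoint, connected, pairwise adjacent *branch sets*. A *separation* $(Y,Y')$ has $Y\cup Y'=V$ and no edge between $Y\setminus Y'$ and $Y'\setminus Y$; its order is $|Y\cap Y'|$.

A wall is *flat* if it lies in the side $Y'$ of a separation with the following two properties. The set $Y\cap Y'$ lies on the outer cycle of the wall and contains its *pegs*, the vertices that had degree two before subdivision. Moreover, $G[Y']$ can be drawn in a disk with $Y\cap Y'$ in order on the boundary, after repeatedly replacing a part cut off from $Y\cap Y'$ by at most three vertices with a clique on those vertices.

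**Theorem 2.2** *(i) (Chekuri and Chuzhoy (2016).) There is a constant $c$ such that, in a graph of treewidth at least $cR^c$, an $R\times R$ grid minor can be found efficiently.*

*(ii) (Kawarabayashi, Thomas and Wollan (2018), Theorem 1.9.) Given an $R$-wall $W$ in $G$ with $R=49152t^{24}(60t^2+r)$, one can find in polynomial time either a $K_t$ model each of whose branch sets meets at least $t$ rows of $W$, or a set $A$ of at most $12288t^{24}$ vertices and a flat $r$-wall in $G-A$.*

*(iii) (Robertson and Seymour (1995), (5.3).) Let $X\subseteq V$, and let $G_1,\dots,G_t$ be disjoint nonempty subgraphs, with $t\ge3|X|/2$. Suppose that each $G_i$ is connected or has all its components meeting $X$, and that any two are adjacent or both meet $X$. Suppose also that no separation $(Y,Y')$ of order less than $|X|$ has $X\subseteq Y$ and some $G_i$ disjoint from $Y$. Then for every partition of $X$ there are disjoint connected subgraphs, one containing each class.*

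The proof of (iii) uses only minimum cuts, edge contractions and a bipartite matching, and so runs in polynomial time.

Recall that a *bramble* is a family of connected sets, any two of which meet or are adjacent. If no $g-1$ vertices meet all its members, the treewidth is at least $g-1$. This applies when $g$ disjoint paths each meet all of another $g$ disjoint paths: take the unions of one path of each kind. Note also that in a patch, the vertices of $P$ in any connected subgraph of $B$ form a connected set in $\Gamma$, which we call its *projection*.

**Lemma 2.4** *A graph with a flat $r$-wall, $r\ge10$, has a patch of width at least $r-1$.*

**Proof:** Let $B=G[Y']$, and let $P$ be the set of vertices that survive the replacements. By induction on the replacements, each component of $B-P$ has at most three neighbors, and these form a clique in the drawn graph. So $(B,P)$ is a patch.

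The union of a row and a column is joined to the pegs by four disjoint paths, so it does not lie within a flap. Any two such unions intersect, so their projections meet or are adjacent. These projections form a bramble that no $r-1$ vertices can cover. ■

### 2.3 Nests and bands

An *$\ell$-nest* in a plane graph $\Gamma$ consists of disjoint cycles $Z_1,\dots,Z_\ell$, each inside the next, with $\ell$ disjoint paths from $Z_1$ to $Z_\ell$.

**Lemma 2.5** *There is a constant $c_0$ such that a plane graph of treewidth at least $c_0\ell$ has two $\ell$-nests whose outermost cycles bound disjoint closed disks.*

**Proof:** By Robertson, Seymour and Thomas (1994), the graph has a $20\ell$-wall. Take three disjoint $4\ell$-subwalls away from its perimeter. At least two are drawn with their own perimeters outermost. In each of these, take the $\ell$ outermost concentric cycles. ■

A *band* is the closed annulus spanned by two or more consecutive cycles of an $\ell$-nest. Fix a maximum family of disjoint paths across it, each meeting the inner and outer cycles only at its ends. We call these paths *spokes*. There are $\rho\ge\ell$ of them, in a cyclic order. By Menger's theorem the band has a *separator* $X$, consisting of one vertex from each spoke, that meets every path across it. We use three consequences of planarity.

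**(B1)** Two or more consecutive spokes span a closed disk in the band, called a *cell*. Disjoint sequences of spokes give disjoint cells. Each cycle of the band has a subpath in the cell that joins its first spoke to its last, and so meets all its spokes. (Otherwise a curve could cross the band without meeting that cycle.)

**(B2)** Two consecutive vertices of $X$ separate the inner cycle from the outer cycle within the cell between their spokes, so they share a face of that cell. Hence all consecutive vertices of $X$ can be joined by new edges inside the band, keeping the graph plane.

**(B3)** Suppose $\Gamma$ is the torso of a patch. A path of the host graph that starts at a vertex of $P$ inside the inner cycle and avoids $X$ stays in $B$, and its projection stays inside the outer cycle. Indeed, the projection cannot cross the band, so it cannot reach $\partial B$.

A patch of a subgraph $G'\subseteq G$ need not be a patch of $G$. Call a vertex of $G'$ *exposed* if it is incident with an edge of $G$ not in $G'$. Call a vertex of the torso *dirty* if it is exposed, or is a neighbor of a flap that contains an exposed vertex.

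**Lemma 2.6** *Let $\Gamma$ be the torso of a patch $(B,P)$ of $G'$. If a cycle of $\Gamma$ bounds a closed disk with no dirty vertex, then the part of $\Gamma$ in this disk has treewidth $O(\mathrm{flat}(G))$.*

**Proof:** If this treewidth is at least $c_0\ell$, the disk contains an $\ell$-nest. Let $P'$ be the set of vertices strictly inside $Z_\ell$. Let $B'$ be the subgraph of $B$ induced by $P'$ and by those adjacent flaps whose neighbors all lie in $P'$.

Every edge of $G$ at a vertex of $B'$ belongs to $B$. So each vertex of $\partial B'$, taken in $G$, is a vertex of $P'$ adjacent in $\Gamma$ to $Z_\ell$. It therefore lies on the outer face of $\Gamma[P']$, and $(B',P')$ is a patch of $G$.

The new torso omits an edge of $\Gamma[P']$ only if both its ends are adjacent to $Z_\ell$. It thus contains everything on or inside $Z_{\ell-2}$. The bramble bound gives $\ell-3\le\mathrm{flat}(G)$. ■

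## 3 Approximation algorithms

### 3.1 The first algorithm: expansion of small sets

Let $M$ be a graph on at most $n$ nodes, with edge weights $w\ge n^{-2}$ and a loop at each node. Let $\mathrm{vol}(v)$ be the total weight at $v$, counting the loop once. We assume that $\mathrm{vol}(v)\le1$ and that the loop weighs at least $\mathrm{vol}(v)/2$.

**Theorem 3.1** *For each $\beta\in(0,1]$ there is an integer $h=(\beta^{-1}\log n)^{O(1)}$ with the following property. Suppose*
$$w(\delta(U))\ge\beta\min\{\mathrm{vol}(U),\mathrm{vol}(V(M)\setminus U),h\}\quad\text{for all }U. \tag{4}$$
*Let pairs $(s_i,t_i)$ have values $x_i\ge0$ with sum $y$. Suppose that the pairs with an end at any node $v$ have total value at most $\mathrm{vol}(v)$, and that those separated by any $U$ have total value at most $w(\delta(U))$. Then we can efficiently join $y/(\beta^{-1}\log n)^{O(1)}$ of the pairs by node-disjoint paths.*

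**Proof:** We use parameters $\tau=\Theta(\beta^{-2}\log n)$, $d=\Theta(\tau^2)$, $\phi=\Theta(\beta/\log^4n)$ and $\sigma=\Theta(\phi^{-2}\log n)$. For a large constant $c$, we then set
$$a=\lceil c\beta^{-1}d^3\log^5n\rceil,\qquad b=ca^4\sigma^2,\qquad h=\lceil c^2a^3\sigma b/\phi\rceil .$$
By (4), $M$ is connected, so if $y<2h$ it suffices to route one pair. We may therefore assume $\mathrm{vol}(V(M))\ge y\ge2h$.

A *hub* is a $K_a$ model whose branch sets all have volume in $[b,2b]$. We shall pack hubs into $M$ and join them into a graph to which Theorem 2.1 applies.

*Step 1: every $U$ with $w(\delta(U))<\beta\,\mathrm{vol}(U)/4$ contains a hub.* Apply Lemma 2.2 to $U$, with $\nu=\mathrm{vol}$ and $\epsilon=\beta/8$. The boundaries of the parts have total weight at most $3\beta\,\mathrm{vol}(U)/4$. So some part $U'$ has $w(\delta(U'))<\beta\,\mathrm{vol}(U')$, and (4) forces $\mathrm{vol}(U')\ge h$.

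We build the hub with random walks, a method used for expanders by Kleinberg and Rubinfeld (1996) and by Krivelevich and Nenadov (2021). Turn the edges leaving $U'$ into loops. As $U'$ is $\phi$-linked, its lazy random walk has conductance at least $\phi$. By Cheeger's inequality, after $\sigma$ or more steps every transition probability is between $1/2$ and $3/2$ times its stationary value.

Greedily choose a maximal family of disjoint connected *blocks* in $U'$, each of volume in $[b,b+1]$. Each remaining component has volume less than $b$, and so sends at least a $\phi$ fraction of its volume to the blocks. The number of blocks is therefore $N\ge\phi h/(4b)$.

Choose blocks $B_1,\dots,B_a$ independently and uniformly. For each $i<j$, take an independent walk of $2\sigma$ steps, started in $B_i$ with probability proportional to volume and conditioned to end in $B_j$.

At any time up to $\sigma$, this walk is at a given node with probability at most $3/b$. Indeed, the unconditioned probability is at most $1/b$, and conditioning multiplies it by at most 3 because at least $\sigma$ steps remain. By reversibility, the same bound holds at later times. So two of the walks meet with probability $O(\sigma^2/b)$. The walk for $(i,j)$ meets a given third block $B_l$ with probability $O(\sigma/N)$, as the two are independent.

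Hence, with probability $1-O(a^4\sigma^2/b+a^3\sigma/N)\ge1/2$, the blocks are distinct and none of these meetings occurs. In that case, add to $B_i$ the part of each walk $(i,j)$ before it first enters $B_j$. Each volume stays below $b+1+a(2\sigma+1)\le2b$, so we have a hub.

*Step 2: packing hubs.* Let $R$ be the set of nodes not yet in a hub. While some $U\subseteq R$ satisfies the hypothesis of Step 1, which one minimum cut computation decides, we take a hub from $U$. Initially $U=V(M)$ qualifies, so there is at least one hub.

At the end, $w(\delta(U))\ge\beta\,\mathrm{vol}(U)/4$ for all $U\subseteq R$. By Cheeger's inequality for killed walks (Lawler and Sokal (1988)), the transition operator of $M$ restricted to $R$ has norm at most $1-\beta^2/32$. So a walk from any node reaches a hub within $\tau$ steps with probability at least $1/2$.

A *tail* $Q_v$ is a walk from $v$, stopped at its first hub node and conditioned to take at most $\tau$ steps. Since $\mathrm{vol}$ is stationary, every node $u$ satisfies
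$$\sum_v\mathrm{vol}(v)\Pr[u\in Q_v]\le2(\tau+1)\,\mathrm{vol}(u). \tag{5}$$

*Step 3: sampling links.* All the following choices are independent. For each non-loop edge $uv$, with probability $w(uv)/b$, create a *supply link* consisting of $uv$ and tails from $u$ and $v$. For each pair $i$, with probability $x_i/b$, create a *demand link* consisting of tails from $s_i$ and $t_i$ (the same tail if $s_i=t_i$). Each link ends in two hubs, possibly equal.

The *resources* are the nodes of $R$ and the branch sets of the hubs. A link meets at most $2(\tau+1)$ resources. By (5), the expected number of links meeting any one resource is at most $8(\tau+1)$. By Chernoff's bound, with high probability each link shares resources with at most $d$ other links.

For a nonempty proper subset $\mathcal A$ of the hubs, let $z(\mathcal A)$ be the expected number of supply links with exactly one end in $\mathcal A$. To estimate it, draw one tail from every node, and let $U$ be the set of nodes whose tails end in $\mathcal A$. Then $z(\mathcal A)=\mathbf E[w(\delta(U))]/b$. Since $U$ contains one hub and misses another, (4) gives $z(\mathcal A)\ge\beta a$. Applying the hypothesis on separated pairs to $U$ shows that the expected number of demand links crossing $\mathcal A$ is at most $z(\mathcal A)$.

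Now $z$ is the cut function of a weighted graph on the hubs. So at most $n^{O(j)}$ cuts have value at most $j\beta a$ (Karger (1999)). By the choice of $a$, we may take a union bound over all cuts for events that fail with probability $\exp(-\Omega(z(\mathcal A)/d^3))$. In particular, with high probability every $\mathcal A$ is crossed by at least $z(\mathcal A)/2$ supply links and at most $2z(\mathcal A)$ demand links. Also, there are at least $y/(2b)$ demand links in all.

*Step 4: removing conflicts.* Mark each link independently with probability $1/(2d)$. A link *survives* if it is marked and no link sharing a resource with it is marked. This has probability at least $1/(4d)$. Any set $F$ of links contains at least $|F|/(2d^2)$ links whose survival events are mutually independent. Hence at least $|F|/(16d^3)$ links of $F$ survive, except with probability $\exp(-\Omega(|F|/d^3))$.

Let $H$ be the graph on the hubs formed by the surviving supply links. With high probability, each cut $\mathcal A$ of $H$ has at least $z(\mathcal A)/(32d^3)$ edges, and $\Omega(y/(bd^3))$ demand links survive. Thus the minimum cut of $H$ is at least $(c/32)\log^5n$, and the surviving demands satisfy the cut condition in $H$ up to a factor $64d^3$.

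By the $O(\log n)$ flow-cut gap (Linial, London and Rabinovich (1995), Aumann and Rabani (1998)), a fraction $\Omega(1/(d^3\log n))$ of every demand can be routed concurrently in $H$. Theorem 2.1 now gives edge-disjoint paths in $H$ for $y/(\beta^{-1}\log n)^{O(1)}$ demands; a demand with both ends in one hub needs only the empty path. (Expanding each hub into a clique on its branch sets makes $H$ simple and the terminals distinct.)

For each routed pair, take its demand link, the supply links on its path, and the branch sets in which these links end. Their union contains $s_i$ and $t_i$. It is connected, because the branch sets of a hub are pairwise adjacent. Different pairs use different surviving links, and hence disjoint resources. ■

### 3.2 Large clusters are switches

In this subsection and the next, $G$ is simple with unit edge weights, and $f=\mathrm{flat}(G)$. A cluster can have patches that $G$ does not, because the edges leaving it are missing. We first show that linkedness keeps such patches narrow.

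**Lemma 3.1** *If $C$ is $\alpha$-linked and $A\subseteq C$, then every patch of $G[C]-A$ has width $O(|A|+\alpha^{-1}\Delta f^2\log n)$.*

**Proof:** By (B1), the bramble bound and Lemma 2.6, there is a $g=O(f)$ such that every cell with $g$ spokes, in a band of $g$ cycles, contains a dirty vertex. Suppose the width is at least $c_0\ell$, where $\ell>\max\{|A|,g\}$.

For a cycle $Z$ of the torso, let $I(Z)$ consist of the vertices on or inside $Z$, together with the flaps adjacent to them. The sets $I(Z_{\ell-1})$ of the two nests of Lemma 2.5 are disjoint. Choose a nest with $\nu_C(I(Z_{\ell-1}))\le\|C\|/2$.

Divide $Z_1,\dots,Z_{\ell-1}$ into $\lfloor(\ell-1)/g\rfloor$ disjoint bands of $g$ cycles, numbered outwards. Let band $j$ have $\rho_j$ spokes, and let $N_j$ be the number of dirty vertices on or inside its outer cycle $Z_{jg}$. Counting cells gives $N_1\ge1$ and
$$N_{j+1}\ge N_j+\rho_{j+1}/(2g). \tag{6}$$

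Let $X$ be the separator of band $j+1$. Let $U$ be the set of vertices reachable from $I(Z_{jg})$ in $G[C]-A-X$. By (B3), $U\subseteq I(Z_{\ell-1})$, so linkedness gives
$$\alpha\,\nu_C(U)\le\Delta(|A|+\rho_{j+1})\le2\Delta\rho_{j+1}.$$

An exposed vertex makes at most three vertices dirty, so $U$ contains at least $N_j/3$ exposed vertices. At most $\Delta|A|\le\Delta\rho_{j+1}$ of these have a neighbor in $A$. Each of the others has a neighbor outside $C$, and so contributes at least 1 to $\nu_C(U)$. Thus $N_j\le9\Delta\rho_{j+1}/\alpha$.

By (6), $N_{j+1}\ge(1+\alpha/(18\Delta g))N_j$. As $N_j\le n$, there are $O(\alpha^{-1}\Delta g\log n)$ bands, and the bound on $\ell$ follows. ■

**Lemma 3.2** *For each integer $z\ge1$ there is a $D=(z\Delta f\log n)^{O(1)}$, $D\ge\Delta+1$, with the following property. Let $C$ be $\alpha$-linked and partitioned into at most $z$ connected groups, each of $\nu_C$-weight at least $D$. Given pairs of vertices of $C$ such that no group meets two different pairs, we can efficiently join all of them by vertex-disjoint paths in $G[C]$.*

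**Proof:** Put $t=4z$ and $\kappa'=\lceil t\Delta/\beta_0\rceil$. Choose $r\ge\max\{\kappa',10\}$ such that $r-1$ exceeds the bound of Lemma 3.1 for $|A|=12288t^{24}$. Let $R$ be as in Theorem 2.2(ii).

Apply Lemma 2.3 to $C$ with parameter $\kappa'$, obtaining subclusters and weights $\mu'\ge\nu_C$. If $|X|<t$, then every component of $G[C]-X$ has fewer than $\beta_0\kappa'$ edges to the rest of $C$. So by (3), at most one component has $\mu'$-weight $\kappa'$ or more. Call it the *heavy* component.

Contract the subclusters. Each resulting node has degree and $\nu_C$-weight at most $\kappa'$. If the contracted graph has treewidth $p-1$, then deleting some $p$ nodes leaves components of weight at most $\|C\|/2$. Linkedness gives $\alpha(\|C\|-p\kappa')\le p\kappa'$, so $p\ge\alpha D/(2\kappa')$.

Choose $D\ge\kappa'$ large enough that Theorem 2.2(i) finds a $2R\times2R$ grid minor in the contracted graph. This yields an $R$-wall $W$ in $G[C]$, each row of which meets at least $R$ subclusters. Each row therefore has $\mu'$-weight at least $R\ge\kappa'$.

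Apply Theorem 2.2(ii) to $W$ in $G[C]$. Lemmas 2.4 and 3.1 exclude the flat wall, so we obtain a $K_t$ model. If $|X|<t$, then each branch set meets a row that avoids $X$. Hence:

(∗) *If $|X|<t$, every branch set and every group that avoids $X$ lies in the heavy component of $G[C]-X$.*

Let $\Pi$ be the set of the at most $2z$ given vertices. Take a separation $(Y,Y')$ of $G[C]$ of minimum order such that $\Pi\subseteq Y$ and some branch set is disjoint from $Y$. Let $X=Y\cap Y'$. Since $(\Pi,C)$ is a candidate, $|X|\le2z$. By (∗), the heavy component is disjoint from $Y$, and so every group that meets $\Pi$ also meets $X$.

From each vertex of $\Pi$, walk inside its group until $X$ is first reached. These walks stay in $Y$, and those of different pairs are disjoint.

Finally, the intersections of the branch sets with $Y'$ satisfy the hypotheses of Theorem 2.2(iii) in $G[Y']$. The first two hold because a branch set avoiding $X$ lies in $Y'\setminus Y$. The third holds by the minimality of $|X|$. We may therefore join the ends of the two walks of every pair disjointly within $G[Y']$. ■

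### 3.3 The second algorithm: parametrization by flatness

**Theorem 3.2** *A fractional vertex-disjoint solution of value $y$ can be efficiently rounded to $y/(\mathrm{flat}(G)\,\Delta\log n)^{O(1)}$ vertex-disjoint paths.*

**Proof:** We may assume that $f$ is known, by trying all values and keeping the best feasible output. Let $h$ be given by Theorem 3.1 for $\beta=\beta_0/16$, and let $D$ be given by Lemma 3.2 for $z=(\Delta+2)h$. Put $D'=(\Delta+2)D$ and $\kappa=hD'$.

Let $\nu(v)$ be the flow on paths that have $v$ as an end, so that $\|V\|\le2y$. Lemma 2.2 partitions $V$ into $\alpha$-linked sets with at most $y/2$ edges between them. Thus at least half of the flow stays inside the sets, and we treat each set $S$ separately. If the flow inside $S$ is positive but less than $2\kappa$, we route one pair. Otherwise $\kappa\le n/2$, and we cluster $S$ by Lemma 2.3. There are at least two clusters, so each has size at least 1.

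A cluster of size less than $D$ forms a single group. We partition every other cluster into connected groups of $\mu$-weight in $[D,D']$. To do so, repeatedly cut off a lowest subtree of weight at least $D$ from a rooted spanning tree, and merge the final remainder with an adjacent group. Each cluster has at most $\kappa/D=z$ groups.

Form a graph $M$ with one node for each group. Every edge of $G[S]$ between clusters adds weight 1 between the corresponding groups. Distinct groups $Q,Q'$ of the same cluster $C$ are joined with weight $\mu(Q)\mu(Q')/\mu(C)$. The weighted degree of $Q$ is at most $2\mu(Q)$.

Consider a set $U$ of groups, and let $w_1$ and $w_2$ be the weights of the two kinds that leave $U$. Move each cluster to its heavier side, obtaining $U^*$. Since $pq/(p+q)\ge\min\{p,q\}/2$, the $\mu$-weight moved is at most $2w_2$. So at most $w_1+2w_2$ edges of $G[S]$ leave $U^*$, and (3) gives
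$$\beta_0\min\{\mu(U),\mu(S\setminus U),\kappa\}\le w_1+4w_2 .$$
A pair separated by $U$ is separated by $U^*$ or has an end in a moved group. So such pairs also carry at most $w_1+4w_2$ units of the flow inside $S$.

Divide the edge weights by $4D'$, add loops so that $\mathrm{vol}(Q)=\mu(Q)/D'$, and divide the flow values by $16D'$. All the hypotheses of Theorem 3.1 now hold, and it gives the required number of node-disjoint paths in $M$.

Shortcut each path so that it visits each cluster in at most two groups, consecutively. It then has one entry vertex and one exit vertex in each cluster it visits, both lying in its own groups. A cluster of size less than $D$ is connected and is used by at most one path. In every other cluster, Lemma 3.2 joins all the entries to their exits disjointly. ■

For edge-disjoint paths, the dependence on $\Delta$ disappears.

**Theorem 3.3** *A fractional edge-disjoint solution of value $y$ can be efficiently rounded to $y/(\mathrm{flat}(L(G))\log m)^{O(1)}$ edge-disjoint paths.*

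**Proof:** The edges at a vertex $x$ of $G$ form a clique in $L(G)$. If it has at least ten vertices, replace it by a graph $Q_x$ on the same vertices: the union of a constant-degree expander and the fourth power of a cycle. Then $Q_x$ is 4-connected, and each of its vertices lies in a $K_5$. The result is a spanning subgraph $L'$ of $L(G)$ with constant maximum degree.

We claim that $\mathrm{flat}(L')=O(\mathrm{flat}(L(G)))$. Take a patch $(B,P)$ of $L'$. If $Q_x$ meets a flap, then by 4-connectivity it lies within that flap and its neighbors. Restoring the missing edges of all such cliques, in both $L'$ and $B$, leaves the flaps and the torso unchanged.

Every vertex that is still exposed relative to $L(G)$ lies in a $Q_x$ that meets no flap. If it belongs to $P$, it is within distance one of $\partial B$, since otherwise its $K_5$ would lie in the planar torso. So in any $\ell$-nest, the disk bounded by $Z_{\ell-2}$ has no dirty vertex. Lemmas 2.5 and 2.6 prove the claim.

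By randomized rounding (Raghavan and Thompson (1987)), choose one path each for $\Omega(y)$ pairs, with edge congestion $O(\log m)$. View each as a path of $L(G)$ from its first edge to its last. Their steps inside a replaced clique can be routed fractionally in the expander with congestion $O(\log^2m)$ (Leighton and Rao (1999)).

Scaling down gives a fractional vertex-disjoint solution in $L'$ of value $\Omega(y/\log^2m)$, which we round by Theorem 3.2. Each resulting path is a connected set of edges of $G$ that contains both terminals of its pair, and these sets are disjoint. ■

## 4 Lower bounds

The network outside a patch is arbitrary and may allow any crossings. We therefore place many small hard instances in a region from which few paths can escape.

**Theorem 4.1** *Every graph $G$ with an edge has a set of $k\ge1$ pairs, with distinct terminals, such that all of them can be routed with vertex congestion 3, but only $O(k(\log n/\mathrm{flat}(G))^{1/5})$ of them can be routed on vertex-disjoint paths.*

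**Proof:** Take a widest patch, with torso $\Gamma$, and an $\ell$-nest in it with $\ell=\lfloor\mathrm{flat}(G)/c_0\rfloor$. Let $q$ be the largest integer with $3q^{5/2}\log n\le\ell$. We may assume $q\ge2$, as otherwise a single pair will do.

Divide the nest into at least $1+\sqrt q\log n$ disjoint bands of $q^2$ cycles, numbered outwards. Let band $j$ have $\rho_j$ spokes. The sums $N_j=\rho_1+\dots+\rho_j$ are at most $n$, so some $j$ satisfies $\rho_{j+1}\le N_j/\sqrt q$.

In each band $i\le j$, take $\lfloor\rho_i/(2q^2)\rfloor$ disjoint cells of $2q^2$ spokes. Divide the separator vertices of each cell, in order, into *runs* $A_1,\dots,A_q,A'_1,\dots,A'_q$ of $q$ vertices each. Pair the $v$th vertex of $A_u$ with the $u$th vertex of $A'_v$. This gives $k\ge N_j/4$ pairs and $2k/q$ runs, and different pairs join different pairs of runs.

Give each of the $q^2$ pairs of a cell its own cycle of the band. By (B1), the pair can be routed within the cell along its two spokes and this cycle. Each vertex of $\Gamma$ is used at most twice. Replace torso edges that are not in $G$ by paths through flaps. A path through a flap uses two of its at most three neighbors, so the congestion in $G$ is at most 3.

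Now consider any vertex-disjoint routing. At most $\rho_{j+1}\le4k/\sqrt q$ of its paths meet the separator of band $j+1$. By (B3), the other paths, say $k'$ of them, project to disjoint paths in $\Gamma$. By (B2), we can add edges to $\Gamma$ so that each run is connected and the graph remains planar.

We bound $k'$ by the sampling argument familiar from the crossing lemma. The runs have $2k$ vertices in all, so at least $k'/2$ of the paths each meet at most $4k/k'$ runs. Keep each run independently with probability $p=k'/(8k)$. For each of these paths, with probability at least $p^2/2$, its two end runs are kept and no other run that it meets is kept. After the kept runs are contracted, the paths with this property give the edges of a simple planar graph on them. Euler's formula yields
$$\frac{k'}2\cdot\frac{p^2}2\le3p\cdot\frac{2k}q,$$
so $k'\le14k/\sqrt q$. Hence at most $18k/\sqrt q$ pairs are routed. ■

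**Corollary 4.1** *Every graph $G$ with two adjacent edges has a set of $k\ge1$ pairs that can all be routed with edge congestion 3, but of which only $O(k(\log m/\mathrm{flat}(L(G)))^{1/5})$ can be routed on edge-disjoint paths.*

**Proof:** Apply Theorem 4.1 to $L(G)$, obtaining pairs of edges $(e_i,e_i')$. Choose distinct ends $s_i$ of $e_i$ and $t_i$ of $e_i'$. The routing with congestion 3 carries over to $G$.

Given an edge-disjoint routing, let pair $i$ point to each other pair whose path uses $e_i$ or $e'_i$. Out-degrees are at most two, so at least a fifth of the routed pairs form an independent set. Their paths, with $e_i$ and $e'_i$ added, are disjoint connected sets in $L(G)$. Theorem 4.1 bounds their number. ■

In both cases the relaxation has value at least $k/3$. Together with Theorems 3.2 and 3.3, this proves (1) and (2).

## 5 Extensions and applications

### 5.1 Connectivity and girth thresholds

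**Corollary 5.1** *(i) If $G$ is simple and 4-connected with minimum degree at least 7, then $\mathrm{flat}(G)=O(\log n)$. So vertex-disjoint paths can be approximated to within $(\Delta\log n)^{O(1)}$.*

*(ii) Suppose $G$ is 3-edge-connected, every 3-edge cut isolates a single vertex, and every cycle of length at most 6 has a vertex of degree at least 4. Then $\mathrm{flat}(L(G))=O(\log m)$, so edge-disjoint paths can be approximated to within $(\log m)^{O(1)}$. If also no vertex has degree 3, then $\mathrm{flat}(L(G))=O(1)$.*

**Proof:** Neither $G$ in (i) nor $L(G)$ in (ii) has a separator of at most three vertices. So a patch with $|P|\ge4$ has no flaps. Let $V_j$ be the set of vertices of the torso at distance at least $j$ from the outer face. If $V_j$ is empty, the torso is $j$-outerplanar and has treewidth $O(j)$.

(i) For $j\ge1$, Euler's formula for $\Gamma[V_{j-1}]$ gives $7|V_j|\le6|V_{j-1}|$. So $V_j$ is empty for some $j=O(\log n)$.

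(ii) Both ends of an edge in $V_2$ have degree 3 in $G$. Otherwise $\Gamma[V_1]$ would contain a $K_4$, and one of its triangles would separate $L(G)$. This proves the last assertion.

For $j\ge2$, let $G_j$ be the subgraph of $G$ formed by the edges in $V_j$, and let it have $n_j$ vertices. It has girth at least 7, and it is planar because its line graph is planar. Every vertex of $G_{j+1}$ has degree 3 in $G_j$. So $3n_{j+1}\le2|E(G_j)|\le14n_j/5$, and $V_j$ is empty for some $j=O(\log m)$. ■

Both thresholds are sharp. The triangular lattice on a torus is 6-connected and has flatness $\Omega(\sqrt n)$. The hexagonal lattice on a torus has girth 6 and satisfies the cut conditions of (ii), while its line graph has flatness $\Omega(\sqrt n)$. By Section 4, both have polynomial gaps.

### 5.2 Rounds, weights and unsplittable flow

Let $f=\mathrm{flat}(L(G))$, and let $\psi=(f\log m)^{O(1)}$ be the loss in Theorem 3.3.

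**Theorem 5.1** *Any $\mathcal T$ can be efficiently routed in $\lceil\chi^*(\mathcal T)\rceil(f\log m)^{O(1)}$ rounds. Conversely, some $\mathcal T$ has $\chi^*(\mathcal T)\le3$ and $\chi(\mathcal T)=\Omega((f/\log m)^{1/5})$.*

**Proof:** For any subset of the pairs, $x_i=1/\lceil\chi^*\rceil$ is feasible. So each round can serve a $1/(\psi\lceil\chi^*\rceil)$ fraction of the remaining pairs. After $O(\psi\lceil\chi^*\rceil\log m)$ rounds at most $k/m\le\chi^*$ pairs remain, and we serve these one at a time. The converse follows from Corollary 4.1. ■

In weighted uniform-capacity unsplittable flow, each pair has a weight and a demand in $(0,1]$, and each edge has capacity 1.

**Corollary 5.2** *Weighted uniform-capacity unsplittable flow can be efficiently approximated to within $(f\log(mk))^{O(1)}$ of its fractional optimum.*

**Proof:** Assume that $G$ is connected. The pairs whose weight is less than $1/k$ times the largest are together worth at most one heaviest pair. The pairs of demand at most $1/k$ can all be routed at once. Divide the rest into $O(\log^2k)$ classes by rounding weights and demands up to powers of two.

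For rounded demand 1 or $1/2$, apply Theorem 3.3 to $G$ and a quarter of the flow. For rounded demand $2^{-j}$ with $j\ge2$, replace each edge by $2^j$ copies and apply Theorem 3.3 to half of the flow. The new line graph has flatness $O(1)$ by Corollary 5.1(ii). Output the best solution found. ■

## 6 Conclusions

We have shown that a single topological parameter governs, up to polynomial and polylogarithmic factors, how well flows can be rounded to edge-disjoint paths on an undirected network.

The additional factors in our upper bounds cannot simply be dropped. Andrews et al. (2010) exhibit a gap of $(\log n)^{\Omega(1)}$ even with congestion 4, and quadrupling the edges of their graphs gives line graphs of constant flatness. As for $\Delta$, a grid with one extra vertex adjacent to all others has constant flatness and vertex-disjoint gap $\Omega(\sqrt n)$.

Several questions remain. Our exponents are far apart, and it would be interesting to know whether $\mathrm{gap}_E(G)\le f\cdot(\log m)^{O(1)}$. A characterization for vertex-disjoint paths with unbounded degrees would have to allow for vertices shared by many patches. Finally, our lower bound concerns the relaxation only. Does the almost-polynomial hardness for grids (Chuzhoy, Kim and Nimavat (2018)) extend to every family of networks with polynomial flatness?
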